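# Optimal Decentralized Optimization under Any Spectral Model of Network Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth and strongly convex decentralized optimization takes $\Theta(\sqrt{\chi\kappa}\log\frac1\varepsilon)$ communication rounds on a fixed network and $\Theta(\chi\sqrt\kappa\log\frac1\varepsilon)$ rounds on an arbitrarily changing one. Intermediate assumptions have been studied one at a time. We treat all assumptions that can be written as linear matrix inequalities in the gossip matrices. We prove an exact duality theorem: either a linear gossip method contracts by a given factor, or some admissible network lets no information pass between two large sets of nodes. The threshold is the value of a semidefinite program. For every such assumption, this yields an optimization method that is optimal among gossip methods. It is optimal among all first-order decentralized algorithms if the assumption does not restrict the order of the topologies. We then solve a new case in closed form. If all gossip matrices lie within a factor $1\pm\delta$ of one unknown matrix, the optimal complexity is
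$$\Theta_\delta\Big(\chi^{\frac{\pi}{\pi+2\arccos\delta}}\,\sqrt\kappa\,\log\tfrac1\varepsilon\Big).$$

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}\ \sum_{v=1}^n f_v(x), \tag{1}$$
in which only node $v$ of a network has access to $f_v$. In each communication round, a node exchanges messages with its current neighbors. We ask how many rounds are needed to approximate the solution $x^*$.

### 1.1 Time-varying networks

Links fade and devices move, so a fixed graph is often a poor model. A graph redrawn by an adversary in every round is often too pessimistic. The best possible dependence on the network condition number $\chi$ is $\sqrt\chi$ in the first model and $\chi$ in the second. Our goal is to determine what any given piece of spectral information about the variation is worth.

### 1.2 The smooth and strongly convex regime

Every $f_v$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu\ge2$. As usual, upper bounds suppress the dependence on the initial point inside $\log\frac1\varepsilon$. We call the quantity multiplying $\sqrt\kappa\log\frac1\varepsilon$ in a communication bound its *network factor*.

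### 1.3 Methods for time-varying networks

On fixed networks the optimal network factor is $\sqrt\chi$ (Scaman et al., 2017). Kovalev et al. (2021a) viewed a communication round as a contractive compression operator. Their method ADOM has factor $\chi$ on arbitrarily changing networks. Primal methods with this factor followed (Li & Lin, 2021; Kovalev et al., 2021b), and the latter paper proved it optimal.

Between these extremes, the following results are known.

- Rogozin et al. (2019) retain $\sqrt\chi$ when changes are very rare.
- Metelev et al. (2023a) accelerate consensus when all graphs share a connected subgraph.
- Metelev et al. (2023b) show that two edge changes per round can force the factor $\chi$.
- WAVE (Dvinskikh et al., 2026) has factor $\sqrt\chi+\chi/\ell$ for detected changes at least $\ell$ rounds apart. Its factor is $\sqrt\chi+\min\{\beta\chi^2,\chi\}$ when consecutive gossip matrices differ by at most $\beta$ in norm.

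## 2 Summary of Contributions

### 2.1 An exact duality theorem

For every *spectral model* (Section 4.2) and every time interval, we identify the best worst-case contraction that an averaging algorithm can achieve (Theorem 1). Linear gossip with fixed coefficients comes arbitrarily close to it. Nonlinear operations, unlimited messages and advance knowledge of the network do not improve it.

### 2.2 Optimal complexity in every model

Split time into *epochs*, each just long enough to halve the disagreement between nodes. Problem (1) then takes $\Theta(\sqrt\kappa\log\frac1\varepsilon)$ epochs (Theorem 2). This is a converse to the observation behind ADOM: treating communication only as a source of contractions loses no more than an absolute constant.

### 2.3 New algorithm

For networks that stay spectrally similar to one unknown graph, we give an explicit method and a matching lower bound (Theorem 3). Every exponent of $\chi$ between $1/2$ and $1$ occurs. A polynomial speedup over ADOM therefore survives fluctuations by any constant factor, even if the graph changes in every round and no edge persists.

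**Table 1.** Network factors. Theorem 2 specifies the algorithms covered by the lower bounds.

| Assumption | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Fixed network | $\sqrt\chi$ | $\sqrt\chi$ | recovered |
| Arbitrary changes | $\chi$ | $\chi$ | recovered |
| A change every $\ell$ rounds | $\sqrt\chi+\chi/\ell$ | $\sqrt\chi$ | $\Theta(\sqrt\chi+\chi/\ell)$ |
| $\delta$-similar networks | $\chi$ | $\sqrt\chi$ | $\Theta_\delta(\chi^{\pi/(\pi+2\arccos\delta)})$ |
| Any spectral model | — | — | $\Theta(\text{epoch length})$ |

### 2.4 Innovations in the analysis and their sources

The central step converts any algebraic obstruction to linear gossip into a network with a moving bottleneck. For fixed graphs, the opposite implication is classical: polynomials of the gossip matrix bound distances (Chung et al., 1994).

Several other ingredients are borrowed. Reading an algorithm off the multipliers of orthogonality constraints follows Drori & Taylor (2020). The hard objectives split Nesterov's (2003) quadratic among the nodes, as in Scaman et al. (2017) and Kovalev et al. (2021b). Section 6 uses the argument of Helson & Szegő (1960) on the angle between past and future. It also uses the idea, going back to Bode (1945), that fractional integration gives a constant phase margin.

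## 3 Problem Formulation

### 3.1 Lifting

For a stacked vector $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, put $F(x)=\sum_v f_v(x_v)$. Matrices of order $n$ act on stacked vectors blockwise. Let $P=I-\frac1n\mathbf 1\mathbf 1^\top$, $\bar x=x-Px$, and $\|x\|_W^2=\langle x,Wx\rangle$.

### 3.2 Classes of algorithms

In a *first-order decentralized algorithm* (Kovalev et al., 2021b), each node starts with the vector $0\in\mathbb R^d$. Between rounds, node $v$ may form linear combinations and apply $\nabla f_v$ or the conjugate gradient map $\nabla f_v^*$, any number of times. In a round, it receives all vectors held by its neighbors.

A *gossip method* is the special case that works with stacked vectors. Starting from $0$, it forms linear combinations with arbitrary scalar coefficients and applies $\nabla F$ or $\nabla F^*$. In each round, it multiplies any number of its vectors by the current gossip matrix. ADOM is a gossip method.

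### 3.3 The outer method

We use the following published result.

**Lemma 1** (Kovalev et al., 2021b, Theorem 4 with $\chi=2$). *Let $M_1,M_2,\dots$ be matrices, not necessarily symmetric, with $M_j\mathbf 1=M_j^\top\mathbf 1=\mathbf 1$ and $\|M_jx\|^2\le\frac12\|x\|^2$ for $x\perp\mathbf 1$. The method ADOM+, run with the matrices $I-M_j$, reaches squared distance $\varepsilon$ from the solution in $O(\sqrt\kappa\log\frac1\varepsilon)$ iterations. Iteration $j$ evaluates $\nabla F$ once and applies $M_j$ to two vectors in parallel.*

## 4 Decentralized Communication

### 4.1 Gossip matrices

A *network* is a sequence of symmetric matrices $W(1),W(2),\dots$, scaled so that $0\preceq W(k)\preceq P$. The edges in round $k$ are the nonzero off-diagonal entries of $W(k)$. As in Kovalev et al. (2021a), these entries may have either sign. The network has condition number at most $\chi$ if $W(k)\succeq P/\chi$ for all $k$.

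A node set $A$ *reaches* a node set $B$ during an interval $J$ if some walk leads from $A$ to $B$ while, in each round of $J$, it either waits or crosses one current edge.

An *averaging algorithm* on $J$ is any map $u\mapsto\hat u$ that preserves the average and for which $\hat u_v$ depends only on the inputs of nodes that reach $v$. It may be nonlinear and may depend on the whole network. It has *factor* $r$ if $\|\hat u-\bar u\|\le r\|u-\bar u\|$ for all $u$.

### 4.2 Spectral models

**Definition 1.** A *spectral model* $\mathcal C$ is a nonempty collection of sequences $X=(X_1,X_2,\dots)$ of symmetric operators $0\preceq X_k\preceq I$. Each sequence acts on its own finite-dimensional Euclidean space. The collection must be closed under

1. direct sums;
2. compressions $X_k\mapsto U^\top X_kU$, where $U^\top U=I$;
3. entrywise limits in each fixed dimension.

A network *belongs to* $\mathcal C$ if its restriction to $\mathbf 1^\perp$ does. The model is *order-free* if $X\in\mathcal C$ implies $(X_{\sigma(k)})_k\in\mathcal C$ for every map $\sigma:\mathbb N\to\mathbb N$.

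Properties 1 and 2 are known as matrix convexity (Effros & Winkler, 1997). Any feasible system of non-strict linear matrix inequalities with scalar coefficients defines a spectral model, even with bounded auxiliary matrices. Examples, which can be combined freely, are:

- connectivity, $X_k\succeq I/\chi$;
- joint connectivity, $X_{k+1}+\dots+X_{k+B}\succeq I/\chi$;
- a schedule, $X_k=X_l$ for prescribed pairs $(k,l)$;
- bounded drift, $-\beta I\preceq X_{k+1}-X_k\preceq\beta I$, or bounds on higher differences;
- similarity, $(1-\delta)Y\preceq X_k\preceq(1+\delta)Y$ for some $Y$.

Compressing to a line shows that every model contains a scalar sequence. We fix one and call it $(\xi_k)$.

### 4.3 Barriers

Number the rounds of an interval $J$ as $1,\dots,T$.

**Definition 2.** A *barrier* on $J$ consists of $X\in\mathcal C$ and vectors $\phi_0\neq0,\phi_1,\dots,\phi_T$ such that
$$\langle\phi_i-\phi_j,\phi_j\rangle=0\quad(i<j),\qquad \langle X_t\phi_i,\phi_j\rangle=0\quad(i<t\le j). \tag{2}$$
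Let $\rho(J)$ be the supremum of $\|\phi_T\|/\|\phi_0\|$ over all barriers. In particular, $\rho(\emptyset)=1$.

The first condition says that the Gram matrix is $G_{ij}=g_{\max(i,j)}$, where $g_j=\|\phi_j\|^2$. By Cauchy–Schwarz, $g_j$ is nonincreasing. The second condition says that $X_t$ decouples the vectors before round $t$ from the later ones.

Suppose the restriction of $\mathcal C$ to $J$ is described by finitely many linear matrix inequalities, including $0\preceq X_t\preceq I$. Then $\rho(J)^2$ is the value of the following semidefinite program.

> Maximize $g_T$ subject to $g_0=1$, to $(H_t)_{ij}=0$ for $i<t\le j$, and to the defining inequalities with $I$ replaced by $G$ and $X_t$ by a symmetric matrix $H_t$.

Indeed, a barrier gives the feasible point $(H_t)_{ij}=\langle X_t\phi_i,\phi_j\rangle$. Conversely, a feasible point gives the barrier $\phi_i=G^{1/2}e_i$, $X_t=G^{-1/2}H_tG^{-1/2}$ on the range of $G$.

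## 5 Optimal Methods and Their Analysis

### 5.1 Design of the averaging step

We use linear methods of the form
$$x^0=u,\qquad x^j=\sum_{i<j}\alpha_{ij}x^i+\sum_{i<t\le j}\beta_{itj}W(t)x^i,\qquad \sum_{i<j}\alpha_{ij}=1, \tag{3}$$
with output $x^T$. The products with $W(t)$ are computed in round $t$.

**Theorem 1 (duality).** *Let $\mathcal C$ be a spectral model and $J$ an interval.*

*(a) For every $r>\rho(J)$, some method (3) has factor $r$ on every network in $\mathcal C$. Its coefficients depend only on $\mathcal C$, $J$ and $r$.*

*(b) For every $0<r<\rho(J)$, some network in $\mathcal C$ has node sets $A$ and $B$, each of size greater than $\frac r{1+r}n$, such that $A$ does not reach $B$ during $J$. No averaging algorithm has factor $r$ on this network. The number $n$ can be taken divisible by any given integer.*

By part (b), a lower bound against the fixed-coefficient methods (3) extends to all averaging algorithms. Such a bound can be easy to prove. The next result needs only scalar polynomials.

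**Corollary 1.** *Let $\chi\ge2$, and let $\mathcal C$ require that $X_k\succeq I/\chi$ and that $X_k$ be constant on prescribed blocks of consecutive rounds. If the blocks cut $J$ into pieces of lengths $t_1,\dots,t_m$, then*
$$\rho(J)=\prod_{a=1}^m \mathsf T_{t_a}\Big(\frac{\chi+1}{\chi-1}\Big)^{-1},$$
*where $\mathsf T_t$ is the Chebyshev polynomial of degree $t$.*

### 5.2 Main complexity theorem

Put $\tau_0=0$, and let $\tau_j$ be the first time at which $\rho((\tau_{j-1},\tau_j])\le\frac12$. These intervals are the *epochs* of $\mathcal C$. Let $N(T)$ be the number of epochs completed by round $T$. A network belongs to $\mathcal C$ *epochwise* if, on each epoch, it agrees with some network in $\mathcal C$.

**Theorem 2.** *Let $\mathcal C$ be a spectral model.*

*(a) Some gossip method solves (1) to accuracy $\varepsilon$ in $O(\sqrt\kappa\log\frac1\varepsilon)$ epochs on every network that belongs to $\mathcal C$ epochwise. It evaluates $\nabla F$ once per epoch.*

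*(b) For every $T$, there are a network and quadratic functions $f_v$ such that every vector $x$ held by a node after $T$ rounds satisfies*
$$\|x-x^*\|^2\ge\frac12\exp\Big(-\frac{12\,(N(T)+1)}{\sqrt{\kappa-1}}\Big)\|x^*\|^2>0 .$$
*This holds in each of the following settings:*

1. *for all gossip methods, with the network in $\mathcal C$;*
2. *for all first-order decentralized algorithms, with the network in $\mathcal C$ epochwise;*
3. *for all first-order decentralized algorithms, with the network in $\mathcal C$, if $\mathcal C$ is order-free.*

In Corollary 1, $\log\mathsf T_t(\frac{\chi+1}{\chi-1})=\Theta(\min\{t^2/\chi,\,t/\sqrt\chi\})$. Blocks of length $\ell$ therefore give epochs of length $\Theta(\sqrt\chi+\chi/\ell)$, which matches the upper bound of WAVE. The cases $\ell=1$ and $\ell=\infty$ are order-free. They recover the lower bounds of Kovalev et al. (2021b) and Scaman et al. (2017).

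## 6 Spectrally Similar Networks

Fix $\delta\in(0,1)$. A network is *$\delta$-similar* if some symmetric matrix $\bar W$ satisfies
$$(1-\delta)\bar W\preceq W(k)\preceq(1+\delta)\bar W\qquad\text{for all }k. \tag{4}$$
The nodes do not know $\bar W$. For example, each round may use a different spectral sparsifier of one underlying graph.

For a barrier in this model, conditions (2) and (4) bound the correlation between past and future vectors by $\delta$, in the inner product of $\bar W$. This links the problem to prediction theory and suggests the parameter
$$s=\frac{\arccos\delta}{\pi}\in\Big(0,\frac12\Big).$$

### 6.1 Design and analysis of the new algorithm

Let $a_0=1$ and $a_k=a_{k-1}(k-1+s)/k$. These are the Taylor coefficients of $(1-z)^{-s}$.

> **Algorithm 1: Fractional gossip**
>
> 1. **Input:** $u$, $\delta$, $T$. Set $x^0=u$ and $\eta=(1-\delta)/(2\pi)$.
> 2. For $t=1,\dots,T$, compute
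> $$q^t=\sum_{i=0}^{t-1}a_{t-1-i}\,x^i,\qquad x^t=x^{t-1}-W(t)x^{t-1}-\eta\sum_{l=1}^t a_{t-l}\,W(l)q^l .$$
> 3. **Output:** $\hat u=\sum_{i=0}^Tb_ix^i\big/\sum_{i=0}^Tb_i$, where $b_i=\sum_{t=T+1}^{2T}a_{t-1-i}$.

Each round communicates two vectors, $x^{t-1}$ and $q^t$. The method applies a fractional integral of order $s$ before the gossip step and another after it. At low frequencies the two integrals shift the phase by $\arccos\delta$ in total, which is the largest shift that (4) tolerates.

**Lemma 2.** *On every $\delta$-similar network with condition number at most $\chi$, Algorithm 1 preserves the average and satisfies*
$$\|\hat u-\bar u\|^2\le\frac{16\pi}{\delta(1-\delta)s^2}\cdot\frac{\chi}{T^{1+2s}}\,\|u-\bar u\|^2 .$$

The matching obstruction is a family of similar graphs in which any node can be made a cut vertex.

**Lemma 3.** *There is $c_\delta>0$ such that, for every $n\ge3$, there are Laplacians $W_1,\dots,W_n$ on $\{1,\dots,n\}$ with nonnegative edge weights and the following properties:*

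1. *they satisfy (4) with a common $\bar W$;*
2. *$c_\delta n^{-(1+2s)}P\preceq W_v\preceq P$;*
3. *$W_v$ has no edge between $\{1,\dots,v-1\}$ and $\{v+1,\dots,n\}$.*

### 6.2 The optimal exponent

**Theorem 3.** *Let $\delta\in(0,1)$ and $\chi\ge\chi_0(\delta)$. On $\delta$-similar networks with condition number at most $\chi$, the optimal communication complexity of (1) is*
$$\Theta_\delta\Big(\chi^{\frac{\pi}{\pi+2\arccos\delta}}\sqrt\kappa\log\tfrac1\varepsilon\Big).$$
*ADOM+ with Algorithm 1 attains it, using four vectors per message and $O(\sqrt\kappa\log\frac1\varepsilon)$ gradient evaluations. The lower bound holds for all first-order decentralized algorithms, on graphs with nonnegative weights.*

For $\delta=\frac12,\ \frac1{\sqrt2},\ \frac{\sqrt3}2$, the network factors are $\chi^{3/5},\ \chi^{2/3},\ \chi^{3/4}$.

### 6.3 Comparison with existing algorithms and limitations

Under (4), consecutive matrices may differ by a constant in norm and need not share an edge. The guarantees of ADOM and WAVE then have factor $\chi$, and results that require rare changes or a common subgraph do not apply.

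Our methods need more memory than ADOM. Algorithm 1 stores $O(T)$ vectors per node, and the general method (3) may send $t$ vectors in the $t$-th round of an epoch. The networks in Theorems 1 and 2 may be large and may have weights of both signs. Combinatorial assumptions, such as bounded degrees, are not spectral models. We do not prove setting 3 of Theorem 2(b) for models that are not order-free.

# Appendix

## A Proof of Theorem 1(a)

Take $X\in\mathcal C$ and arbitrary vectors $\phi_0,\dots,\phi_T$ with $\sum_j\|\phi_j\|^2=1$. Associate with them the point
$$\Big(\|\phi_T\|^2-r^2\|\phi_0\|^2,\ \ \big(\langle\phi_i-\phi_j,\phi_j\rangle\big)_{i<j},\ \ \big(\langle X_t\phi_i,\phi_j\rangle\big)_{i<t\le j}\Big).$$
Let $\mathcal K$ be the set of all such points. It has three properties.

- It is convex, as one sees from $X\oplus X'$ and the vectors $\sqrt\lambda\,\phi_j\oplus\sqrt{1-\lambda}\,\phi'_j$.
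- It is compact. Compressing to the span of the $\phi_j$ reduces the dimension to at most $T+1$, and in each dimension $\mathcal C$ is compact under entrywise convergence.
- It misses the ray $\{(y,0,0):y\ge0\}$. A point on the ray satisfies (2). Its norms $\|\phi_j\|$ are then nonincreasing, so $\phi_0\ne0$, and we would get $\rho(J)\ge r$.

By strict separation, some linear functional is negative on $\mathcal K$ and has a nonnegative first coefficient. Denote its other coefficients by $\alpha'_{ij}$ and $\beta'_{itj}$. Small perturbations keep it negative on the compact set $\mathcal K$. We may thus assume that the first coefficient is positive and that $\sigma_j:=\sum_{i<j}\alpha'_{ij}\ne0$ for $j\ge1$.

Scale the first coefficient to $1$. By homogeneity, for all $X\in\mathcal C$ and all vectors $\phi_j$,
$$\|\phi_T\|^2-r^2\|\phi_0\|^2+\sum_{j=1}^T\Big\langle\phi_j,\ \sum_{i<j}\alpha'_{ij}\phi_i+\sum_{i<t\le j}\beta'_{itj}X_t\phi_i-\sigma_j\phi_j\Big\rangle\le0. \tag{5}$$

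Run (3) with $\alpha_{ij}=\alpha'_{ij}/\sigma_j$ and $\beta_{itj}=\beta'_{itj}/\sigma_j$. All iterates have average $\bar u$. Apply (5) to $\phi_j=Px^j$, separately in each of the $d$ coordinates. Every term of the sum over $j$ vanishes, so $\|Px^T\|\le r\|Pu\|$. ∎

## B Proof of Theorem 1(b)

**Step 1: a rational barrier.** Take a barrier with $g_T/g_0>r^2$. Each truncation $(\phi_0,\dots,\phi_k,0,\dots,0)$ is also a barrier. Weighted direct sums of the truncations give barriers with squared norms $\lambda_jg_j$, for any positive decreasing sequence $(\lambda_j)$.

Choose the $\lambda_j$ strictly decreasing and close to $(g_0g_T)^{-1/2}$, with every $\lambda_jg_j$ rational. We may therefore assume that the $g_j$ are rational and
$$1/r>g_0>g_1>\dots>g_T>r .$$

**Step 2: the nodes.** Let $p_j=1/(1+g_j)$, and choose any $n$ for which all $np_j$ are integers. Put $V_j=\{1,\dots,np_j\}$, $V_{-1}=\emptyset$ and $V_{T+1}=\{1,\dots,n\}$. Call the sets $V_j\setminus V_{j-1}$ *layers*. The sets $A=V_0$ and $B=V_{T+1}\setminus V_T$ have more than $\frac r{1+r}n$ nodes each.

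The vectors
$$\psi_j=n^{-1/2}\big(\mathbf 1_{V_j}/p_j-\mathbf 1\big),\qquad j=0,\dots,T,$$
are orthogonal to $\mathbf 1$. For $i\le j$ they satisfy $\langle\psi_i,\psi_j\rangle=1/p_j-1=g_j$. Hence $\phi_j\mapsto\psi_j$ extends to an isometry of the spans.

**Step 3: the network.** Compress $X_k$ to the span of the $\phi_j$, transport it by this isometry, and extend it by zero to a matrix $Y_k$ of order $n$. Let $\Pi$ be the orthogonal projector onto the vectors that are constant on layers. Its range is spanned by $\mathbf 1$ and the $\psi_j$. Define
$$W(k)=Y_k+\xi_k(I-\Pi).$$
On $\mathbf 1^\perp$, this is the direct sum of a compression of $X$ and copies of $\xi$. So the network belongs to $\mathcal C$.

The matrix $I-\Pi$ has no entries between different layers, and the entries of $Y_t$ are constant on each pair of layers. By (2) and $Y_t\mathbf 1=0$,
$$\mathbf 1_{V_i}^\top Y_t\mathbf 1_{V_j}=0\qquad(-1\le i<t\le j\le T+1).$$
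Taking differences in $i$ and $j$ shows that $W(t)$ has no edge from $V_{t-1}$ to the complement of $V_t$. By induction, $A$ reaches only nodes of $V_t$ in the first $t$ rounds. In particular, it does not reach $B$.

**Step 4: averaging.** Suppose an averaging algorithm has factor $r$. It must map $0$ to $0$. The input $u=\mathbf 1_A/(p_0\sqrt n)$ is supported on $A$, so its output $\hat u$ vanishes on $B$. Since $\sum_v\hat u_v=\sqrt n$,
$$\langle\hat u-\bar u,\psi_T\rangle=1/p_T-1=g_T .$$
As $\|\psi_T\|^2=g_T$, this gives $\|\hat u-\bar u\|^2\ge g_T>r$. But $\|u-\bar u\|^2=\|\psi_0\|^2=g_0<1/r$, a contradiction. ∎

## C Proof of Corollary 1

Let $R$ be the stated product. Chebyshev iteration, restarted on each piece, is an averaging algorithm with factor $R$. Theorem 1(b) gives $\rho(J)\le R$.

Let $r>\rho(J)$. Apply the method of Theorem 1(a) to the network that equals $\lambda_aP$ on piece $a$. It multiplies $Pu$ by a polynomial $p(\lambda_1,\dots,\lambda_m)$. This polynomial has degree at most $t_a$ in $\lambda_a$, satisfies $p(0)=1$, and is bounded by $r$ in absolute value on $[1/\chi,1]^m$.

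Every univariate polynomial $h$ of degree at most $t$ satisfies Chebyshev's inequality
$$|h(0)|\le\mathsf T_t\Big(\frac{\chi+1}{\chi-1}\Big)\max_{[1/\chi,1]}|h| .$$
Applying it to one variable at a time gives $1\le r/R$. Hence $\rho(J)\ge R$. ∎

## D A Lemma on Hard Objectives

**Lemma 4.** *Let $0=\tau_0<\dots<\tau_K=T+1$. Let $S_0,\dots,S_{2K-1}$ be sets of $n/9$ nodes, with consecutive sets disjoint. Suppose that, for $j=1,\dots,K$, the set $S_{j-1}$ does not reach $S_j$ during the rounds strictly between $\tau_{j-1}$ and $\tau_j$. Then there are $L$-smooth, $\mu$-strongly convex quadratics such that every vector $x$ held by a first-order decentralized algorithm after $T$ rounds satisfies*
$$\|x-x^*\|^2\ge\tfrac12e^{-12K/\sqrt{\kappa-1}}\|x^*\|^2>0 .$$

**Proof.** Let $d=2K$. Define $\zeta\in(0,1)$ by $\zeta^{-1/2}-\zeta^{1/2}=6/\sqrt{\kappa-1}$. Since $\sinh y\ge y$, we have $\zeta\ge e^{-6/\sqrt{\kappa-1}}$. With the convention $x_{[0]}=1$, put
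$$f_v(x)=\frac\mu2\|x\|^2+\frac{L-\mu}8\Big(\sum_{j:\,v\in S_j}(x_{[j+1]}-x_{[j]})^2+\frac{1-\zeta}9x_{[d]}^2\Big).$$
Call the term with index $j$ *link $j$*. No node holds two consecutive links. Hence $f_v$ is $L$-smooth, and both $\nabla f_v$ and $\nabla f_v^*$ couple only the coordinates within a link held by $v$.

With $x_{[d+1]}:=\zeta x_{[d]}$, the optimality conditions are
$$\mu x_{[l]}+\tfrac{L-\mu}{36}\big(2x_{[l]}-x_{[l-1]}-x_{[l+1]}\big)=0,\qquad l=1,\dots,d.$$
Their solution is $x^*_{[l]}=\zeta^l$.

We prove the following by induction on $j$.

> $(*_j)$ Before round $\tau_j$, coordinates greater than $j$ vanish at all nodes, and coordinate $j$ vanishes at the nodes of $S_j$.

Immediately after round $\tau_{j-1}$, all coordinates $\ge j$ vanish everywhere. This follows from $(*_{j-1})$, or from the initialization if $j=1$. A node can acquire a nonzero coordinate $\ge j$ only by belonging to $S_{j-1}$ or by hearing from a node that has one. By the hypothesis, no node of $S_j$ acquires one before round $\tau_j$. Only link $j$ connects the coordinates $\le j$ with the later ones, and only nodes of $S_j$ hold it. This proves $(*_j)$.

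By $(*_K)$,
$$\|x-x^*\|^2\ge\sum_{l=K+1}^{2K}\zeta^{2l}\ge\tfrac12\zeta^{2K}\|x^*\|^2. \qquad ∎$$

## E Proof of Theorem 2

**Part (a).** On each epoch, use Theorem 1(a) with $r=1/\sqrt2$. The resulting linear maps satisfy the hypotheses of Lemma 1.

**Part (b).** Let $K=N(T)+1$, and redefine $\tau_K=T+1$. For $j=1,\dots,K$, let $J_j$ consist of the rounds strictly between $\tau_{j-1}$ and $\tau_j$. By the definition of epochs, $\rho(J_j)>\frac12$.

Theorem 1(b) with $r=\frac12$ gives a network $W^{(j)}$ in $\mathcal C$ on some node set $\mathcal V_j$. After passing to subsets, we obtain sets $A_j$ and $B_j$ of size $|\mathcal V_j|/3$ such that $A_j$ does not reach $B_j$ during $J_j$. For $j=0$ and $K<j\le2K$, let $\mathcal V_j$ have three nodes, let $A_j$ and $B_j$ be distinct singletons, and let $W^{(j)}(k)=\xi_kP$.

In settings 1 and 2, the nodes are the tuples $v=(v_0,\dots,v_{2K})\in\prod_j\mathcal V_j$, and
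$$S_j=\{v:\ v_j\in B_j,\ v_{j+1}\in A_{j+1}\}.$$
Each $S_j$ contains a ninth of the nodes, and consecutive sets are disjoint. Write $E_j$ for the averaging matrix on $\mathcal V_j$.

*Setting 2.* Let $E_{-j}$ average over all factors except the $j$-th. For $\tau_{j-1}<k\le\tau_j$, and for all later $k$ if $j=K$, use
$$E_{-j}\otimes W^{(j)}(k)+\xi_k(I-E_{-j})\otimes I .$$
For fixed $j$, this sequence is a direct sum of $W^{(j)}$ and copies of $\xi$. So the network belongs to $\mathcal C$ epochwise. Along each edge, $v_j$ either stays fixed or crosses an edge of $W^{(j)}(k)$. Thus $S_{j-1}$ does not reach $S_j$ during $J_j$, and Lemma 4 applies.

*Setting 1.* Define
$$Z_i(k)=E_0\otimes\dots\otimes E_{i-1}\otimes W^{(i)}(k)\otimes I\otimes\dots\otimes I,\qquad W(k)=\sum_{i=0}^{2K}Z_i(k).$$
Let $\mathcal H_i$ be the space of vectors that do not depend on $v_0,\dots,v_{i-1}$ and have mean zero in $v_i$. These spaces decompose $\mathbf 1^\perp$ orthogonally. On $\mathcal H_i$, only $Z_i$ is nonzero, and it acts as a direct sum of copies of $W^{(i)}$ restricted to mean-zero vectors. Hence $W$ belongs to $\mathcal C$.

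Consider also the auxiliary network $\widetilde W(k)=\sum_{i\le j}Z_i(k)$ for $\tau_{j-1}<k\le\tau_j$. Along its edges, $v_j$ again stays fixed or crosses an edge of $W^{(j)}(k)$. So Lemma 4 applies to $\widetilde W$.

Take any run of a gossip method on $W$, and repeat its operations, with the same coefficients, on $\widetilde W$. In the second run, $(*_j)$ shows that links $j,j+1,\dots$ act only on zeros before round $\tau_j$. Whether a node holds one of the other links depends only on $v_0,\dots,v_j$. By induction, all stacked vectors produced through round $\tau_j$ depend only on $v_0,\dots,v_j$.

Every $Z_i$ with $i>j$ annihilates such vectors. The two runs therefore coincide, and the bound holds on $W$.

*Setting 3.* If $\mathcal C$ is order-free, $\rho(J)$ depends only on $|J|$. Hence no $J_j$ is longer than $J_1$. Use the network from Appendix B for $J_1$, with $9\mid n$.

In the rounds of $J_j$, play its first $|J_1|$ matrices in their original order for odd $j$ and in reverse order for even $j$. In all other rounds, play any of its matrices. The result belongs to $\mathcal C$. Since edges are undirected, $B$ does not reach $A$ in the reversed order. Apply Lemma 4 with $S_j\subset A$ for even $j$ and $S_j\subset B$ for odd $j$. ∎

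## F Proof of Lemma 2

The algorithm is linear, preserves the average and fixes constant inputs. We may thus assume $\bar u=0$.

**Energy inequality.** Since $W(t)\preceq I$,
$$\|x^{t-1}-x^t\|^2+2\langle x^t,W(t)x^{t-1}\rangle\ge\|x^{t-1}\|_{W(t)}^2+\|x^t\|_{W(t)}^2 .$$
Insert the update rule into the inner product in the identity
$$\|x^{t-1}\|^2-\|x^t\|^2=\|x^{t-1}-x^t\|^2+2\langle x^t,x^{t-1}-x^t\rangle .$$
Summing over $t$ and using (4), we get
$$\|u\|^2\ge(1-\delta)\sum_{i=0}^T\|x^i\|_{\bar W}^2+2\eta\sum_{t=1}^T\langle h^t,W(t)q^t\rangle,\qquad h^t:=\sum_{j=t}^Ta_{j-t}x^j. \tag{6}$$
Polarization and (4) give
$$\langle h^t,W(t)q^t\rangle\ge D_t:=\langle h^t,\bar Wq^t\rangle-\tfrac\delta2\big(\|h^t\|_{\bar W}^2+\|q^t\|_{\bar W}^2\big).$$

**Fourier estimate.** Set $x^i=0$ outside $\{0,\dots,T\}$. Extend the definitions to all $t\in\mathbb Z$ by
$$q^t=\sum_{k\ge0}a_kx^{t-1-k},\qquad h^t=\sum_{k\ge0}a_kx^{t+k}.$$
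Let $z=e^{\mathrm i\omega}$, $a(z)=(1-z)^{-s}$ and $\hat x(z)=\sum_ix^iz^i$. The sequences $q$ and $h$ have transforms $za(z)\hat x(z)$ and $\overline{a(z)}\hat x(z)$. Both are square integrable because $s<\frac12$.

For $0<\omega\le\pi$, put $y=|1-z|=2\sin\frac\omega2$. Then
$$za(z)^2=y^{-2s}e^{\mathrm i(s\pi+(1-s)\omega)}.$$
Parseval's identity and $\delta=\cos s\pi$ yield
$$\sum_{t\in\mathbb Z}D_t=\frac1{2\pi}\int_{-\pi}^\pi y^{-2s}\big[\cos(s\pi+(1-s)|\omega|)-\cos s\pi\big]\,\|\hat x\|_{\bar W}^2\,d\omega\ \ge\ -\pi\sum_i\|x^i\|_{\bar W}^2 .$$
For the inequality, note that the bracket is at least $-|\omega|\ge-\pi y/2$ and that $y^{1-2s}\le2$.

For $t\le0$ we have $q^t=0$, so $D_t\le0$. For $t>T$ we have $h^t=0$, so $D_t=-\frac\delta2\|q^t\|_{\bar W}^2$. Therefore
$$\sum_{t=1}^TD_t\ge-\pi\sum_i\|x^i\|_{\bar W}^2+\frac\delta2\sum_{t=T+1}^{2T}\|q^t\|_{\bar W}^2 .$$

**Conclusion.** Substitute this into (6) and use $2\pi\eta=1-\delta$. Since $\sum_{t=T+1}^{2T}q^t=(\sum_ib_i)\hat u$,
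$$\|u\|^2\ge\eta\delta\sum_{t=T+1}^{2T}\|q^t\|_{\bar W}^2\ge\frac{\eta\delta}T\Big(\sum_ib_i\Big)^2\|\hat u\|_{\bar W}^2 .$$
The sequence $a_k$ decreases. The inequality $1+s/i\ge(1+1/i)^s$ gives
$$a_k=\frac sk\prod_{i=1}^{k-1}\Big(1+\frac si\Big)\ge s\,k^{s-1}.$$
Hence $\sum_ib_i\ge T^2a_{2T}\ge sT^{1+s}/2$. Finally, (4) gives $\bar W\succeq P/(2\chi)$. Combining these bounds proves the lemma. ∎

## G Proof of Lemma 3

Let $\nu=1-2s\in(0,1)$, so that $\sin\frac{\pi\nu}2=\delta$. Let $w(\omega)$ be proportional to $|1-e^{\mathrm i\omega}|^{-\nu}$, with integral $1$ over $[-\pi,\pi]$. Its Fourier coefficients are (Hosking, 1981)
$$\gamma_k=\prod_{i=1}^k\frac{i-1+\nu/2}{i-\nu/2}=\Theta_\delta\big((k+1)^{\nu-1}\big),\qquad k\ge0 .$$
They are positive and decreasing, and for $k\ge1$,
$$\Delta_k:=\gamma_{k-1}-2\gamma_k+\gamma_{k+1}=\frac{(1-\nu)(2-\nu)\,\gamma_{k-1}}{(k-\nu/2)(k+1-\nu/2)}\ge c\,k^{\nu-3}$$
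with some $c=c(\delta)>0$.

**The reference graph.** For $x\in\mathbb R^n$, let $y_i=x_{i+1}-x_i$ and
$$Q(x)=\sum_{i,j=1}^{n-1}\gamma_{|i-j|}\,y_iy_j=\int\Big|\sum_jy_je^{\mathrm ij\omega}\Big|^2w(\omega)\,d\omega .$$
Expanding gives $Q(x)=\sum_{i<j}m_{ij}(x_i-x_j)^2$. With $k=j-i$, the weight $m_{ij}$ equals $\Delta_k$, $\gamma_{k-1}-\gamma_k$ or $\gamma_{k-1}$, according as none, one or both of $i,j$ lie in $\{1,n\}$. In every case $m_{ij}\ge cn^{\nu-3}$. Thus
$$Q(x)\ge c\,n^{\nu-2}\|Px\|^2=c\,n^{-(1+2s)}\|Px\|^2. \tag{7}$$

**Making $v$ a cut vertex.** Let $x^-_i=x_{\min(i,v)}$ and $x^+_i=x_{\max(i,v)}$, and define $Q_v(x)=Q(x^-)+Q(x^+)$. This replaces each edge $\{i,j\}$ with $i<v<j$ by the two edges $\{i,v\}$ and $\{v,j\}$.

So $Q_v$ is a Laplacian form with nonnegative weights and no edge across $v$. Each diagonal entry equals $1$, $2-2\gamma_1$ or $2$. It follows that $Q_v(x)\le4\|Px\|^2$.

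**Similarity.** The increments of $x^-$ are the $y_j$ with $j<v$, and those of $x^+$ are the remaining ones. Hence $Q(x)-Q_v(x)=2\int\Phi\,w\,d\omega$, where
$$\Phi=\Big(\sum_{j\ge v}y_jz^j\Big)\Big(\sum_{j<v}y_jz^{-j}\Big),\qquad z=e^{\mathrm i\omega}.$$
The function $\Phi$ contains only positive powers of $z$.

We now use the Helson–Szegő argument. The integrable function $(1-z)^{-\nu}$ has only nonnegative frequencies, and it is a constant multiple of $we^{\mathrm i\theta}$ with $|\theta(\omega)|\le\pi\nu/2$. Therefore $\int\Phi we^{\mathrm i\theta}d\omega=0$.

Let $\lambda=\cos\frac{\pi\nu}2$. Then $|1-\lambda e^{\mathrm i\theta}|^2\le1-\lambda^2=\delta^2$, and so
$$\Big|\int\Phi w\Big|=\Big|\int\Phi w\,(1-\lambda e^{\mathrm i\theta})\Big|\le\delta\int|\Phi|w\le\frac\delta2\,Q_v(x).$$
This proves $(1-\delta)Q_v\le Q\le(1+\delta)Q_v$.

Let $W_v$ be the matrix of $Q_v/4$, and let $\bar W$ be the matrix of $Q/(4(1-\delta^2))$. Then (4) holds, and (7) gives property 2 with $c_\delta=c/8$. ∎

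## H Proof of Theorem 3

Note that $\frac1{1+2s}=\frac\pi{\pi+2\arccos\delta}$.

**Upper bound.** By Lemma 2, Algorithm 1 has factor $1/\sqrt2$ after $O_\delta(\chi^{1/(1+2s)})$ rounds. Apply Lemma 1, running two copies of Algorithm 1 in parallel.

**Lower bound.** Let $n$ be the largest multiple of $9$ with $c_\delta n^{-(1+2s)}\ge1/\chi$. For $\chi\ge\chi_0(\delta)$, it exists and is $\Theta_\delta(\chi^{1/(1+2s)})$.

Put $\ell=7n/9$. For $j\ge1$ and $1\le t\le\ell$, use in round $(j-1)\ell+t$ the matrix $W_v$ of Lemma 3 with
$$v=n/9+t\quad(j\text{ odd}),\qquad v=8n/9+1-t\quad(j\text{ even}).$$
This network is $\delta$-similar and has condition number at most $\chi$.

Let $S_j$ be the first $n/9$ nodes for even $j$ and the last $n/9$ nodes for odd $j$. During the $j$-th sweep, a walk that starts in $S_{j-1}$ cannot pass the current cut vertex. Hence it does not reach $S_j$.

Apply Lemma 4 with $K=\lfloor T/\ell\rfloor+1$ and $\tau_j=j\ell$ for $j<K$. It shows that relative accuracy $\varepsilon$ requires
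$$T\ge\ell\Big(\frac{\sqrt{\kappa-1}}{12}\log\frac1{2\varepsilon}-1\Big).$$
Since $\ell=\Theta_\delta(\chi^{\pi/(\pi+2\arccos\delta)})$, this is the claimed bound. ∎
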